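# How Far Beyond Convex Relaxation? Limits of Schatten Regularization in Network Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Sze, Zhou, So and Ye proposed Schatten $p$–regularization for localizing networks that defeat the semidefinite relaxation. Their recovery guarantees cover only instances that the unregularized relaxation already solves. We show that, at the level of graphs, these guarantees cannot be improved. Fix a dimension $d$ and a graph with at least $d+2$ nodes, of which either none or at least $d+1$ are anchors. Let all nodes range over an open region, and measure the edges exactly. For every $p\in(0,1]$, global minimization of the Schatten $p$–quasi–norm recovers almost every placement if and only if the unregularized relaxation does. For anchor–free placements in all of $\mathbb R^d$, the same holds for every continuous spectral regularizer that is not constant on the matrices of rank at most $d$, and this exception is necessary. For individual placements, in contrast, the exponent matters in an essentially arbitrary way. Given two disjoint compact subsets of $(0,1)$, we construct an open set of planar instances with anchors, each with a unique planar solution, on which the trace and all exponents in the first set succeed, while all exponents in the second fail.**

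## I. Introduction

In network localization, the positions of the nodes of a graph in $\mathbb R^d$ are to be computed from the lengths of its edges. The semidefinite programming (SDP) relaxation of Biswas and Ye [2] allows the nodes to leave $\mathbb R^d$. It is therefore exact precisely when the measurements admit no other solution in any dimension [3], a property known as *universal rigidity* [4]. The problem itself is well posed under the weaker condition of *global rigidity*, which excludes other solutions in $\mathbb R^d$ only.

Regularization is meant to close the gap between these conditions. One minimizes a surrogate of the rank over the feasible set, such as the trace [5]. Ji et al. [1] proposed the non–convex surrogate
$$f_p(Z)=\sum_i\lambda_i(Z)^p,\qquad 0<p\le 1,$$
where the $\lambda_i(Z)$ are the eigenvalues of $Z\succeq0$ in decreasing order. Their simulations show more frequent recovery on randomly placed globally rigid graphs. Their theoretical guarantees [1, Propositions 4 and 5], however, still assume uniqueness in all dimensions. Two questions thus remain. Is there a graph on which $f_p$ succeeds almost surely, although the unregularized relaxation does not? And does $f_p$ at least recover every globally rigid instance that the trace recovers?

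There are reasons to expect positive answers. As $p\searrow0$, the function $f_p$ tends to the rank, and rank minimization solves every globally rigid instance. Moreover, for the uniform recovery of all matrices of a given rank, the guarantees for $f_p$ are at least as good as those for the nuclear norm [8], [9]. In this paper, we show that both answers are negative, even if the non–convex problem is solved to global optimality.

Our first contribution is a converse to the guarantees of [1]. Consider a graph with at least $d+2$ nodes, of which either none or at least $d+1$ are anchors. We prove that if the unregularized relaxation fails on a set of placements of positive measure, then for every $p_0>0$ there is an open set of placements on which all exponents $p\in[p_0,1]$ fail simultaneously (Theorem 1). Hence, the class of graphs that are localized almost surely does not depend on $p>0$. In the anchor–free case, we obtain the same class for every linear objective and for every continuous spectral regularizer that is not constant on the matrices of rank at most $d$ (Theorem 2).

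The closest earlier result that we know of is due to Connelly, Gortler and Theran [6]. They showed that the unregularized relaxation succeeds on *some* open set of placements of every generically globally rigid graph, and they noted that characterizing the graphs on which it succeeds almost surely is open. Shamsi et al. [7] studied linear objectives that improve recovery on particular families of instances. Our results do not require a description of the almost surely localizable graphs. They show that the regularizers above leave this class unchanged.

Our second contribution concerns individual placements. For sparse vectors, it is known that $\ell_1$–minimization can succeed where $\ell_p$–minimization fails [10], and the introduction of [1] contrasts localization with this behavior. We show that the contrast disappears once universal rigidity is weakened to global rigidity. In the plane, success and failure can be prescribed on any two disjoint compact sets of exponents in $(0,1)$, while the trace succeeds (Theorem 3). The examples survive small perturbations of all nodes.

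The main tool for Theorems 1 and 2 is a symmetry. Two placements with the same edge lengths form a single placement in a space with an indefinite metric, in which every edge has length zero. Conformal maps of that space preserve this property, and we use them to turn any ambiguity, however slight, into a freely turning hinge. The linear model of conformal maps is classical (see, e.g., [13]), and the idea of transforming two equivalent placements together goes back to Pogorelov [11]; see also [12]. The construction for Theorem 3 uses the standard correspondence between coned and spherical frameworks [14].

Section II fixes the terminology. Section III constructs the hinges, and Section IV derives Theorems 1 and 2. Section V proves Theorem 3, and Section VI concludes.

## II. Preliminaries

Let $G=(V,E)$ be a graph with $n\ge d+2$ nodes, divided into sensors $V_s$ and anchors $V_a$. Throughout, we assume that $V_a=\emptyset$ or $|V_a|\ge d+1$. Since the distances between anchors are known, we include all pairs of anchors in $E$.

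A *placement* is a point $x\in(\mathbb R^d)^V$. It specifies the anchors as well as the sensors, and its edge lengths are measured without noise. Put $N=n+d$, and regard $\mathbb R^d$ as the span of $e_1,\dots,e_d$ in $\mathbb R^N$. We call $y\in(\mathbb R^N)^V$ *equivalent* to $x$ if $\|y_i-y_j\|=\|x_i-x_j\|$ for all $\{i,j\}\in E$.

The feasible set $\mathcal F(x)$ of the SDP relaxation has the following description [3], [5].

1) If there are anchors, let $Z(y)$ be the Gram matrix of $e_1,\dots,e_d$ and $(y_i)_{i\in V_s}$. Then $\mathcal F(x)$ consists of the matrices $Z(y)$ for which $y$ is equivalent to $x$ and agrees with $x$ on $V_a$. The non–zero eigenvalues of $Z(y)$ are those of
$$\sum_{l=1}^d e_le_l^T+\sum_{i\in V_s}y_iy_i^T. \tag{1}$$
The estimated position of sensor $i$ is the projection of $y_i$ onto $\mathbb R^d$.

2) If there are no anchors, let $Z(y)$ be the Gram matrix of the vectors $y_i-\bar y$, where $\bar y$ is the centroid. Then $\mathcal F(x)$ consists of the matrices $Z(y)$ with $y$ equivalent to $x$.

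Minimizing $f_p$ over $\mathcal F(x)$ is Problem (8) of [1] in the first case and Problem (26) of [1] in the second. The latter does not impose centering, but its minimizers are centered, because a non–zero centroid adds $n\bar y\bar y^T$ to $\sum_i(y_i-\bar y)(y_i-\bar y)^T$.

**Definition 1.** *An objective $f$* recovers *$x$ if $Z(x)$ is the unique minimizer of $f$ over $\mathcal F(x)$. It* misses *$x$ if $f(Z)<f(Z(x))$ for some $Z\in\mathcal F(x)$.*

**Definition 2.** *A placement is* universally rigid *if every equivalent $y$ is congruent to it. The graph $G$ is* generically universally rigid *if Lebesgue–almost every placement is universally rigid.*

We shall use the elementary fact behind trilateration. If a point of $\mathbb R^N$ and a point of $\mathbb R^d$ have the same distances to an affinely spanning subset of $\mathbb R^d$, then they coincide. Thus, provided that the anchors (if any) span $\mathbb R^d$ affinely, $x$ is universally rigid if and only if $\mathcal F(x)=\{Z(x)\}$. In that case, every objective recovers $x$.

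## III. Equivalent Placements and Conformal Maps

For $z=(u,v)$ and $z'=(u',v')$ in $\mathbb R^d\times\mathbb R^N$, define
$$q(z,z')=\langle u,u'\rangle-\langle v,v'\rangle,\qquad q(z)=q(z,z).$$
We identify a pair $(x,y)$ with the points $z_l=(x_l,y_l)$, $l\in V$. The set of equivalent pairs is then
$$\mathcal P=\{z:\ q(z_i-z_j)=0\text{ for all }\{i,j\}\in E\}.$$

**Definition 3.** *A pair of nodes $\{i,j\}$ is* loose *if the placements $x$ that have an equivalent $y$ with $\|y_i-y_j\|\ne\|x_i-x_j\|$ form a set of positive measure. A point of $\mathcal P$ is* essential *if the projection $(x,y)\mapsto x$ maps each of its neighborhoods in $\mathcal P$ onto a set with non–empty interior.*

Clearly, $G$ has a loose pair if and only if it is not generically universally rigid. The essential points form a closed set that is invariant under translations. They are useful because a strict inequality between continuous functions at an essential point persists on a neighborhood. It therefore yields an open set of placements, even if the point itself is highly degenerate.

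To produce essential points, equip $(\mathbb R^d\times\mathbb R^N)\times\mathbb R^2$ with the quadratic form $Q(\zeta,\sigma,\tau)=q(\zeta)-\sigma\tau$, which has signature $(d+1,N+1)$. Lift a point $z$ to the null vector $\hat z=(z,1,q(z))$. The bilinear form of $Q$ satisfies
$$Q(\hat z,\hat z')=-\tfrac12\,q(z-z'). \tag{2}$$
Let $g$ belong to the orthogonal group $O(Q)$, and write $g\hat z=(\zeta,\sigma,\tau)$. If $\sigma\neq0$, set $g\cdot z=\zeta/\sigma$. The lift of $g\cdot z$ is $g\hat z/\sigma$. By (2), applying $g$ to all nodes therefore maps $\mathcal P$ into itself, wherever it is defined.

The maps obtained in this way include the linear isometries of $q$, as well as:

- the translation $z\mapsto z+b$, from $(\zeta,\sigma,\tau)\mapsto(\zeta+\sigma b,\ \sigma,\ \tau+2q(\zeta,b)+\sigma q(b))$;
- the dilation $z\mapsto\epsilon z$, from $(\zeta,\sigma,\tau)\mapsto(\zeta,\sigma/\epsilon,\epsilon\tau)$;
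- the inversion $z\mapsto z/q(z)$, from exchanging $\sigma$ and $\tau$.

**Proposition 1.** *Let $\{i,j\}$ be loose. There exists $z^0=(x^0,y^0)\in\mathcal P$ such that $q(z^0_i-z^0_j)\ne0$, any $d+1$ of the points $x^0_l$ are affinely independent, and every point of*
$$\mathcal O=\operatorname{closure}\{g\cdot z^0:\ g\in O(Q),\ g\cdot z^0\text{ is defined}\}$$
*is essential.*

*Proof:* The set of placements in Definition 3 is semialgebraic and has positive measure, so it has an interior point. A witness $y(x)$ can be chosen as a semialgebraic function of $x$, and such a function is $C^1$ outside a nowhere dense set [15]. Hence, on some open ball there is a $C^1$ map $x\mapsto y(x)$ such that $y(x)$ is equivalent to $x$ and changes the distance between $i$ and $j$. Choose $x^0$ in this ball in general position, and put $y^0=y(x^0)$.

Let $\sigma_l(g)$ be the $\sigma$–coordinate of $g\hat z^0_l$. When all $\sigma_l(g)$ are non–zero, let $\Phi_g(x)$ be the placement component of $g\cdot(x,y(x))$, for $x$ near $x^0$. In the Jacobian $D\Phi_g(x^0)$, the $d$ rows of node $l$ consist of polynomials in $g$ divided by $\sigma_l(g)^2$. Therefore,
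$$R(g)=\det D\Phi_g(x^0)\cdot\prod_{l\in V}\sigma_l(g)^{2d+1}$$
extends to a polynomial in $g$ that vanishes whenever some $\sigma_l(g)$ does. If $R(g)\neq0$, then $g\cdot z^0$ is essential by the inverse function theorem.

The group $O(Q)$ has four connected components. They are represented by the identity, a coordinate reflection of $\mathbb R^d$, a coordinate reflection of $\mathbb R^N$, and the product of these reflections. At each representative, $R=\pm1$. Since each component is a connected analytic manifold, $R$ is non–zero on a dense subset of $O(Q)$. The claim follows because the essential points form a closed set. ∎

We now show that $\mathcal O$ contains pairs in which all but a few nodes sit at the origin, while the angle between nodes $i$ and $j$ changes freely.

**Proposition 2.** *Let $\{i,j\}$ be loose, and let $\{i,j\}\subseteq T\subset V$ with $|T|\le\max\{2,d\}$. Suppose that $u_t\in\mathbb R^d$ and $v_t\in\mathbb R^N$, $t\in T$, satisfy*
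$$\langle u_s,u_t\rangle=\langle v_s,v_t\rangle\quad\text{for all }s,t\in T\text{ with }\{s,t\}\ne\{i,j\}.$$
*Suppose also that either the $v_t$ are linearly independent, or $T=\{i,j\}$ and $u_i,u_j\neq0$. Then the pair given by $(x_t,y_t)=(u_t,v_t)$ for $t\in T$ and $(x_l,y_l)=(0,0)$ for $l\notin T$ is essential.*

*Proof:* The second case follows from the first by rotating $v_j$ slightly and passing to the limit. We thus assume that the $v_t$ are independent. Write $z=z^0$ for the pair in Proposition 1.

*Step 1: Choosing a center of inversion.* We claim that there is a point $c$ such that
$$q(z_t-c)=0\ \ (t\in T),\qquad q(z_l-c)\ne0\ \ (l\notin T), \tag{3}$$
and the vectors $n_t=z_t-c$, $t\in T$, are linearly independent.

Let $L=\operatorname{span}\{\hat z_t:t\in T\}$ and $\omega=(0,0,1)$. The $\hat z_t$ are independent, and $L$ contains neither $\omega$ nor any $\hat z_l$ with $l\notin T$. For $d\ge2$, this follows from the general position of $x^0$. For $d=1$, it follows from $Q(\hat z_i,\hat z_j)\ne0$, which implies that the only null vectors in $L$ are the multiples of $\hat z_i$ and of $\hat z_j$. Consequently, $Q(\omega,\cdot)$ and $Q(\hat z_l,\cdot)$, $l\notin T$, are non–zero linear functionals on $W=L^\perp$.

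The plane spanned by $\hat z_i$ and $\hat z_j$ has signature $(1,1)$, so its orthogonal complement has signature $(d,N)$. The space $W$ has codimension $|T|-2$ in that complement. Hence, $Q|_W$ is indefinite and has rank at least three. It is thus an irreducible polynomial that changes sign, and so it divides every polynomial that vanishes on its real zero set [16, Theorem 4.5.1]. In particular, this zero set is not covered by finitely many hyperplanes of $W$.

The subspace $L\cap W$ is proper in $W$, since $Q$ vanishes on it. We can therefore choose a null vector in $W\setminus L$ at which none of the above functionals vanishes. Its $\sigma$–coordinate is non–zero, so after scaling it is the lift $\hat c$ of a point $c$. Now (3) follows from (2).

To check independence, translate $c$ to the origin, so that $\hat c=(0,1,0)$ and $\hat z_t=(n_t,1,0)$. A relation $\sum_t\alpha_tn_t=0$ gives $\sum_t\alpha_t\hat z_t=(\sum_t\alpha_t)\hat c$. Since $\hat c\notin L$, all $\alpha_t$ vanish.

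*Step 2: Collapsing the nodes outside $T$.* Fix non–zero real numbers $w_t$, $t\in T$. The map $c'\mapsto(q(z_t-c'))_{t\in T}$ is a submersion at $c$, because the $n_t$ are independent. Hence, for small $\epsilon>0$ there are points $c_\epsilon\to c$ with $q(z_t-c_\epsilon)=\epsilon/w_t$. Apply the map
$$z'\mapsto\epsilon\,\frac{z'-c_\epsilon}{q(z'-c_\epsilon)}$$
to all nodes, and let $\epsilon\to0$. By (3), node $t\in T$ tends to $w_tn_t$, and every other node tends to $0$. This limit belongs to $\mathcal O$.

*Step 3: Positioning the nodes in $T$.* Let $\Gamma_u$ and $\Gamma_v$ be the Gram matrices of the $u_t$ and the $v_t$, and put
$$\Gamma(w)=\Gamma_u-\big(w_sw_t\,q(n_s,n_t)\big)_{s,t\in T}.$$
We have $q(n_t)=0$ and $q(n_i,n_j)=-q(z_i-z_j)/2\ne0$. Thus, $\Gamma(w^*)=\Gamma_v$ for a suitable $w^*$ supported on $\{i,j\}$. Let $w\to w^*$ through vectors with no zero entry. As $\Gamma_v\succ0$, the matrix $\Gamma(w)$ is eventually the Gram matrix of independent vectors $v_t(w)$ that tend to $v_t$.

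The families $(w_tn_t)_{t\in T}$ and $((u_t,v_t(w)))_{t\in T}$ are both linearly independent, and they have the same Gram matrix with respect to $q$. By Witt's theorem, an isometry between two subspaces of a non–degenerate quadratic space extends to the whole space [17]. Hence, a linear isometry of $q$ carries the first family to the second. The second family, completed by zeros, therefore lies in $\mathcal O$. Letting $w\to w^*$ finishes the proof. ∎

## IV. Localizability Analysis

We begin with the converse to [1, Propositions 4 and 5].

**Theorem 1.** *Let $G$ have $n\ge d+2$ nodes, of which either none or at least $d+1$ are anchors. Let $\Omega\subseteq\mathbb R^d$ be open and non–empty, and let $p_0\in(0,1]$. If $G$ is not generically universally rigid, then there is a non–empty open set of placements in $\Omega^V$ that are missed by $f_p$ for every $p\in[p_0,1]$.*

*Consequently, for each $p\in(0,1]$, the objective $f_p$ recovers almost every placement in $\Omega^V$ if and only if $G$ is generically universally rigid.*

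*Proof:* It suffices to prove the first statement. We use the joint continuity of $f_p(Z)$ in $p\in[p_0,1]$ and $Z\succeq0$.

*Case 1: There are no anchors.* Take a loose pair $\{i,j\}$, a unit vector $e\in\mathbb R^d$ and $\rho>0$. By Proposition 2, the pair
$$x_i=\rho e,\quad x_j=-\rho e,\qquad y_i=y_j=\rho e, \tag{4}$$
with all other nodes at the origin, is essential. The matrices $Z(x)$ and $Z(y)$ have rank one, with non–zero eigenvalues $2\rho^2$ and $(2-4/n)\rho^2$. Hence, $f_p(Z(y))<f_p(Z(x))$ for all $p\in[p_0,1]$, and this remains true on a neighborhood in $\mathcal P$. We obtain an open ball of missed placements. Scaling and translation move this ball into $\Omega^V$ and preserve the inequalities.

*Case 2: There are anchors.* Suppose that the anchors of $x$ span $\mathbb R^d$ affinely, and that $y$ is equivalent but not congruent to $x$. After an isometry of $\mathbb R^N$, the two agree on $V_a$ and differ at some sensor. By trilateration, the distance from that sensor to some anchor has changed. As there are finitely many pairs of nodes, some sensor $i$ and some anchor $j$ form a loose pair.

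Choose a point $\beta e\in\Omega$ with $\beta>0$ and $\|e\|=1$, and choose $\rho>0$ with $(\beta+\rho)e\in\Omega$. By Proposition 2 and a translation, the pair
$$x^*_i=x^*_j=y^*_j=(\beta+\rho)e,\qquad y^*_i=(\beta-\rho)e,$$
with all other nodes at $\beta e$, is essential.

For $(x,y)\in\mathcal P$ near $(x^*,y^*)$, let $y'$ be any isometric copy of $y$ that agrees with $x$ on $V_a$. We claim that $y'\to y^*$ as $(x,y)\to(x^*,y^*)$. This is clear for the anchors, at least one of which tends to $\beta e$. The distance from that anchor to each sensor other than $i$ tends to zero. Finally, the distances from $y_i'$ to $\beta e$ and to $(\beta+\rho)e$ tend to $\rho$ and $2\rho$, which forces $y'_i\to(\beta-\rho)e$.

By (1), the non–zero eigenvalues of $Z(x^*)$ and $Z(y^*)$ consist of $d-1$ ones and
$$1+(|V_s|-1)\beta^2+(\beta\pm\rho)^2,$$
with the plus sign for $x^*$. Thus, $f_p(Z(y'))<f_p(Z(x))$ for all $p\in[p_0,1]$ on a neighborhood of $(x^*,y^*)$ in $\mathcal P$. Since $Z(y')\in\mathcal F(x)$ and $x^*\in\Omega^V$, the proof is complete. ∎

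One might hope that another regularizer would do better. Call a function on the $n\times n$ positive semidefinite matrices *spectral* if it depends only on the eigenvalues. The next result covers such functions, as well as the general objective of [1, Problem (3)].

**Theorem 2.** *Let $G$ have $n\geq d+2$ nodes and no anchors. Let $f$, which may depend on $G$ but not on the measurements, be of one of the following types:*

1) *$f$ is continuous, spectral, and not constant on the matrices of rank at most $d$;*
2) *$f(Z)=\operatorname{tr}(CZ)+\mu f_p(Z)$, with $C$ symmetric, $\mu\ge0$ and $p\in(0,1]$.*

*Then $f$ recovers almost every placement in $(\mathbb R^d)^V$ if and only if $G$ is generically universally rigid.*

*Proof:* Only the forward implication needs proof. Suppose that $f$ recovers almost every placement and that $\{i,j\}$ is loose. Since $f$ misses no open set,
$$f(Z(x))\le f(Z(y))\quad\text{for every essential }(x,y). \tag{5}$$

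*Type 1, $d\ge2$.* For a $d\times d$ matrix $A\succeq0$, let $\varphi(A)$ be the value of $f$ at $A$ padded with zeros. Choose $T\supseteq\{i,j\}$ with $|T|=d$, and define matrices indexed by $T$:
$$H=I-\tfrac1n\mathbf 1\mathbf 1^T\succ0,\qquad D=H^{1/2}(e_ie_j^T+e_je_i^T)H^{1/2}.$$
For the pair in Proposition 2, the non–zero eigenvalues of $Z(x)$ and $Z(y)$ are those of $H^{1/2}\Gamma_uH^{1/2}$ and $H^{1/2}\Gamma_vH^{1/2}$, respectively. Any two positive definite matrices that differ only in the entries $(i,j)$ and $(j,i)$ can serve as $\Gamma_u$ and $\Gamma_v$, in either order. Hence, (5) gives
$$\varphi(A)=\varphi(A+sD)\quad\text{whenever }A\succ0\text{ and }A+sD\succ0. \tag{6}$$
Since $\varphi$ is spectral, (6) also holds with $D$ replaced by any orthogonal conjugate of $D$.

These conjugates span the symmetric matrices. Indeed, let $X$ be orthogonal to all of them, and consider the conjugates that are diagonal in an eigenbasis of $X$. The matrix $D$ is indefinite, so it has two distinct eigenvalues. Placing these in any two diagonal positions and exchanging them shows that the corresponding eigenvalues of $X$ are equal. Thus, $X$ is a multiple of $I$, and $\operatorname{tr}D=-2/n\neq0$ forces $X=0$.

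By taking small steps along a basis of conjugates, we see from (6) that $\varphi$ is locally constant on the positive definite cone. It is therefore constant on that cone and on its closure, contrary to the assumption.

*Type 1, $d=1$.* Take $(u_i,u_j)=(\rho,\rho s)$ and $(v_i,v_j)=(\rho,-\rho s)$, with $\rho>0$ and $s\ne0$. The non–zero eigenvalues of $Z(x)$ and $Z(y)$ are
$$\rho^2\big(1+s^2-(1\pm s)^2/n\big).$$
Applying (5) to $s$ and to $-s$ shows that $f$ takes the same value at both matrices. The ratio of the two eigenvalues covers a punctured neighborhood of $1$, and $\rho$ is arbitrary. Hence, $f$ is constant on the matrices of rank at most one, again a contradiction.

*Type 2.* A centered Gram matrix is linear in the squared distances, so
$$\operatorname{tr}(CZ(y))=\sum_{\{l,m\}}c_{lm}\|y_l-y_m\|^2$$
for certain constants $c_{lm}$. For the pair (4),
$$f(Z(x))-f(Z(y))=4c_{ij}\rho^2+\mu\big(2^p-(2-4/n)^p\big)\rho^{2p}.$$
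If $\mu>0$ and $p<1$, this is positive for small $\rho$, contradicting (5).

Otherwise, $f$ is linear, and we may take $\mu=0$. By Proposition 2, the pair (4) remains essential when $x$ and $y$ are exchanged. Thus, $c_{ij}=0$ for every loose pair. For almost every $x$, the distances of all other pairs are constant over $\mathcal F(x)$, and hence so is $f$. It follows that $f$ fails to recover almost every placement that is not universally rigid. These placements have positive measure, a contradiction. ∎

Type 1 includes $\log\det(Z+\delta I)$ for $\delta>0$ and, more generally, $\sum_i\psi(\lambda_i(Z))$ for every continuous non–constant $\psi$. The exception in its definition cannot be removed. The truncated nuclear norm $\sum_{i>d}\lambda_i(Z)$ [18] is continuous and spectral, and it vanishes exactly on the matrices of rank at most $d$. It therefore recovers every globally rigid placement.

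## V. Prescribing the Successful Exponents

Theorem 1 leaves room for the exponent to matter at a given placement. On the line, it does so monotonically. Indeed, $Z(x)$ then has rank at most one, and $f_{p'}(Z)^{1/p'}\ge f_p(Z)^{1/p}$ for $p'<p$, with equality in rank at most one. Hence, recovery by $f_p$ implies recovery by $f_{p'}$. No such rule survives in the plane.

**Theorem 3.** *Let $P_+$ and $P_-$ be disjoint compact subsets of $(0,1)$. There exist a graph with anchors and a non–empty open set $\mathcal U$ of placements in the planar disk of radius $2$ such that, for every $x\in\mathcal U$:*

1) *$x$ is the only localization in $\mathbb R^2$ consistent with its anchors and edge lengths;*
2) *$f_p$ recovers $x$ for every $p\in P_+\cup\{1\}$;*
3) *for every $p\in P_-$, each minimizer of $f_p$ over $\mathcal F(x)$ has rank at least three and misplaces some sensor by more than $1$.*

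For the proof, choose pairwise disjoint intervals $[\underline p_j,\bar p_j]\subset(0,1)\setminus P_+$, $j=1,\dots,k$, whose interiors cover $P_-$. By adding intervals if necessary, we may assume that $k\ge2$. The network will have at most $k+3$ sensors. We first find, for each interval, a false position of one sensor that is preferred on that interval. We then confine the sensor by distance constraints, and finally verify exact recovery.

### A. A Single Moving Sensor

Let $\kappa>0$ be small, and put $a_0=-\kappa e_1$, $r_0=1+\kappa$ and $s=(1,1)^T$. Place one sensor at $s$ and $m\le k+1$ sensors at $a_0$. Given $\xi$ in the closed unit disk, put $h=(1-\|\xi\|^2)^{1/2}$, and place one more sensor at
$$y_0=(a_0+r_0\xi,\ r_0h)\in\mathbb R^3.$$
Let $F_p(\xi)$ be the resulting value of $f_p(Z)$. Since $Z$ is affine in $\xi$, the function $F_p$ is concave. The true position will correspond to $\xi=e_1$, where $y_0=e_1$.

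By (1), $F_p(\xi)=\operatorname{tr}(M^p)$, where
$$M=\begin{bmatrix}B&0\\0&0\end{bmatrix}+y_0y_0^T,\qquad B=I_2+ss^T+m\,a_0a_0^T.$$
At $\xi=e_1$, the upper block of $M$ is $A+O(\kappa^2)$, with
$$A=\begin{bmatrix}3&1\\1&2\end{bmatrix}.$$
The off–diagonal entry of $A^{p-1}$ is $(\lambda_1^{p-1}-\lambda_2^{p-1})/(\lambda_1-\lambda_2)$, where $\lambda_1>\lambda_2$ are the eigenvalues of $A$. It is non–zero for $p\neq1$. We can therefore choose $t_j\in\mathbb R$ so that
$$\psi_j(p)=v_j^TA^{p-1}e_1,\qquad v_j=(2,t_j)^T,$$
vanishes at $\bar p_j$. The function $\psi_j$ is a linear combination of two exponentials, and $\psi_j(1)=2$. Hence, it is negative for $p<\bar p_j$ and positive for $p>\bar p_j$. In particular, the $t_j$ are distinct.

Define the false positions by
$$b_j=-\Big(\sqrt{1-\kappa^2t_j^2-\kappa^{1/\underline p_j}},\ \ \kappa t_j\Big)^T.$$
At $\xi=b_j$, we have $h^2=\kappa^{1/\underline p_j}=o(\kappa)$ and $a_0+r_0\xi=-(e_1+\kappa v_j)+o(\kappa)$. The upper block of $M$ is therefore
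$$A+\kappa(e_1v_j^T+v_je_1^T)+o(\kappa).$$
By interlacing and comparison of traces, the two largest eigenvalues of $M$ exceed those of this block by amounts in $[0,r_0^2h^2]$. Since $\det M=r_0^2h^2\det B$, the third eigenvalue is $\Theta(h^2)$. Thus, as $\kappa\to0$,
$$F_p(b_j)-F_p(e_1)=2p\kappa\,\psi_j(p)+\Theta\big(\kappa^{p/\underline p_j}\big)+o(\kappa), \tag{7}$$
uniformly in $p\in P_+\cup P_-$ and $m\le k+1$. The middle term is positive.

For $p<\underline p_j$, the middle term of (7) dominates. For $p>\underline p_j$, the sign is that of $\psi_j(p)$. The compact set $P_+\cup P_-$ avoids all endpoints of the intervals, so for sufficiently small $\kappa$,
$$\min_jF_p(b_j)>F_p(e_1)\ \ (p\in P_+),\qquad \min_jF_p(b_j)<F_p(e_1)\ \ (p\in P_-). \tag{8}$$

Let $K=\operatorname{conv}\{e_1,b_1,\dots,b_k\}$. As $\kappa\to0$, all $b_j$ tend to $-e_1$, and $b_i-b_j=(o(\kappa),\ \kappa(t_j-t_i))^T$. Hence, $K$ is a two–dimensional polygon whose two edges at $e_1$ are nearly horizontal and whose other edges are nearly vertical. It meets the unit circle only at $e_1$.

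Fix such a small $\kappa$. Perturb the $b_j$ slightly, preserving (8) and these properties, so that no edge is exactly vertical. From now on, let $m\le k+1$ be the number of edges of $K$. By (8) and concavity,
$$\operatorname*{argmin}_KF_p=\{e_1\}\ \ (p\in P_+),\qquad \operatorname*{argmin}_KF_p\subseteq\operatorname{conv}\{b_1,\dots,b_k\}\ \ (p\in P_-). \tag{9}$$

### B. Confining the Sensor to the Polygon

Let $\nu_1,\nu_2$ be the outer unit normals of the two edges at $e_1$. Let $\nu_3,\dots,\nu_m$ be the inner unit normals of the other edges; these are close to $e_1$. For every $l$, we have $\nu_l\ne\pm e_1$, and $e_1$ maximizes $\langle\nu_l,\cdot\rangle$ over $K$. The minimum over $K$ is smaller and exceeds $-1$. Hence, there are angles $0<\beta_l<\alpha_l$ with $\alpha_l+\beta_l<\pi$ such that
$$\cos(\alpha_l-\beta_l)=\langle\nu_l,e_1\rangle,\qquad\cos(\alpha_l+\beta_l)=\min_{\xi\in K}\langle\nu_l,\xi\rangle.$$
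It follows that
$$K=\{\xi:\ \|\xi\|\le1,\ \ \cos(\alpha_l+\beta_l)\le\langle\nu_l,\xi\rangle\le\cos(\alpha_l-\beta_l)\ \text{ for all }l\}. \tag{10}$$
Put $w_0=e_1$. Let $w_l$ be obtained by rotating $\nu_l$ through the angle $\alpha_l$ toward and past $w_0$. Then
$$\angle(\nu_l,w_l)=\alpha_l,\qquad\angle(w_0,w_l)=\beta_l,\qquad\angle(\nu_l,w_0)=\alpha_l-\beta_l. \tag{11}$$

The network has anchors at $a_0$ and at $a_l=a_0+\nu_l$, $1\le l\le m$. It has sensors at $x_l=a_0+r_lw_l$, $0\le l\le m$, and at $x_{m+1}=s$. Besides the edges between anchors, it has the following edges:

- sensor $0$ is joined to $a_0$;
- sensor $l$, for $1\le l\le m$, is joined to $a_0$, to $a_l$ and to sensor $0$;
- sensor $m+1$ is joined to $a_0$, $a_1$ and $a_2$.

Parametrize placements by a vector $\theta$ consisting of $a_0$, $x_{m+1}$, and the polar coordinates about $a_0$ of all other nodes. Let $\theta^*$ be the parameter just described, with $r_1=\dots=r_m=0$. We take $\mathcal U$ to be the set of placements whose parameter lies in a small open neighborhood of $\theta^*$ and has $r_1,\dots,r_m>0$. This is a non–empty open set of placements in the disk of radius $2$.

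In what follows, $a_0$, $r_l$, $\nu_l$ and $w_l$ refer to the current parameter $\theta$, and $\alpha_l,\beta_l$ are defined by the first two equations in (11). The third equation still holds exactly, because $w_0$ remains on the short arc between $\nu_l$ and $w_l$.

Consider $Z(y)\in\mathcal F(x)$. Sensor $m+1$ is fixed by trilateration. The remaining constraints say that $y_l=a_0+r_l\tilde w_l$, $0\le l\le m$, for unit vectors $\tilde w_l\in\mathbb R^N$ with
$$\angle(\nu_l,\tilde w_l)=\alpha_l,\qquad\angle(\tilde w_0,\tilde w_l)=\beta_l\qquad(1\le l\le m). \tag{12}$$
Let $\xi_l$ be the projection of $\tilde w_l$ onto $\mathbb R^2$, and put $h_l=(1-\|\xi_l\|^2)^{1/2}$.

Given $\tilde w_0$, the spherical triangle in (12) exists if and only if $\alpha_l-\beta_l\le\angle(\nu_l,\tilde w_0)\le\alpha_l+\beta_l$. Thus, the set $K(\theta)$ of attainable $\xi_0$ is given by the right–hand side of (10). Interior points of $K$ satisfy those inequalities strictly at $\theta^*$, so $K(\theta)\to K$ in the Hausdorff metric as $\theta\to\theta^*$.

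### C. Exact Recovery

The following bound controls the whole matrix in terms of the height of sensor $0$.

**Proposition 3.** *Uniformly for $\theta$ near $\theta^*$ and $Z\in\mathcal F(x)$,*
$$\|\xi_l-w_l\|=O(h_0^2)\ \ (0\le l\le m),\qquad\|Z-Z(x)\|=O(h_0^2),\qquad\lambda_3(Z)=\Omega(h_0^2).$$

*Proof:* Put $\delta=\xi_0-w_0$, so that
$$h_0^2=-2\langle\delta,w_0\rangle-\|\delta\|^2. \tag{13}$$
By (10) and (11), $\delta$ lies in the cone defined by $\langle\nu_1,\delta\rangle\le0$ and $\langle\nu_2,\delta\rangle\le0$. At $\theta^*$, this cone is generated by two of the vectors $b_j-e_1$, each of which has negative inner product with $e_1$. Its generators vary continuously with $\theta$. Hence, $-\langle\delta,w_0\rangle\ge\gamma\|\delta\|$ for a constant $\gamma>0$.

If $\|\delta\|\le\gamma$, then (13) gives $h_0^2\ge\gamma\|\delta\|$. If $\|\delta\|\geq\gamma$, then $h_0$ is bounded away from zero, since $K(\theta)\to K$ and $K$ meets the circle only at $e_1$. In both cases, $\|\delta\|=O(h_0^2)$.

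For $l\ge1$, equations (11) and (12) give
$$\langle\xi_l-w_l,\nu_l\rangle=0,\qquad|\langle\xi_l-w_l,w_0\rangle|\le\|\delta\|+h_0h_l.$$
The vectors $\nu_l$ and $w_0$ are independent at $\theta^*$. Therefore,
$$h_l^2\le2\|\xi_l-w_l\|=O(h_0^2+h_0h_l).$$
This yields $h_l=O(h_0)$, and then $\|\xi_l-w_l\|=O(h_0^2)$. Consequently, every entry of $Z-Z(x)$ is $O(h_0^2)$.

Finally, the principal submatrix of $Z$ belonging to $e_1,e_2,y_0$ has bounded entries and determinant $r_0^2h_0^2$. Its least eigenvalue is thus $\Omega(h_0^2)$, and interlacing gives the last claim. ∎

*Proof of Theorem 3:* A planar localization has $h_0=0$, and so $Z=Z(x)$ by Proposition 3. This proves the first assertion.

Next, consider the trace. We have
$$\operatorname{tr}Z-\operatorname{tr}Z(x)=2\sum_{l=0}^mr_l\langle a_0,\xi_l-w_l\rangle.$$
As $\theta\to\theta^*$, we have $a_0+\kappa w_0\to0$ and $r_l\to0$ for $l\ge1$. By (13) and Proposition 3, the right–hand side is at least $(\kappa r_0-o(1))h_0^2$. For $\theta$ near $\theta^*$, this is positive unless $Z=Z(x)$. Hence, $f_1$ recovers $x$.

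Now let $p\in P_+\cup P_-$. As $\theta\to\theta^*$, the difference $f_p(Z)-F_p(\xi_0)$ tends to zero uniformly in $p$ and in $Z\in\mathcal F(x)$, and $K(\theta)\to K$. Thus, along any sequence $(\theta,p)\to(\theta^*,p^*)$, the values of $\xi_0$ at minimizers of $f_p$ accumulate only at minimizers of $F_{p^*}$ over $K$. Since $P_+$ and $P_-$ are compact, (9) has the following two consequences, uniformly in $p$.

If $p\in P_-$, then $\xi_0$ approaches $\operatorname{conv}\{b_1,\dots,b_k\}$ at every minimizer. Sensor $0$ is then estimated near $-e_1$, whereas its true position is near $e_1$. Such a minimizer differs from $Z(x)$, so its rank is at least three by the first assertion. This proves the third assertion.

If $p\in P_+$, then $h_0\to0$ at every minimizer. The two largest eigenvalues of any feasible matrix are at least $1$, because it has $I_2$ as a principal submatrix. Moreover, $t\mapsto t^p$ is $1$–Lipschitz on $[1,\infty)$. Proposition 3 therefore gives a constant $C_0$ with
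$$f_p(Z)-f_p(Z(x))\ge(h_0^2/C_0)^p-C_0h_0^2.$$
Since $P_+$ is bounded away from $1$, the right–hand side is positive for all sufficiently small $h_0>0$, uniformly in $p\in P_+$. Hence, for $\theta$ near $\theta^*$, every minimizer has $h_0=0$ and equals $Z(x)$. This proves the second assertion. ∎

## VI. Conclusion

We have identified two limits of Schatten regularization in noiseless localization. For graphs with at least $d+2$ nodes and either no anchors or at least $d+1$, no fixed exponent enlarges the class on which recovery is almost sure. For individual planar instances, success and failure can alternate any prescribed number of times as $p$ varies, even when the trace succeeds and the planar solution is unique.

Both results concern global minimizers, so better optimization cannot remove these failures. They do not conflict with the gains observed in [1]. In Theorems 1 and 2, the graph is fixed before the nodes are placed, and the set of failures may have very small measure. Bounding that measure for a given graph, and treating anchors whose positions are fixed in advance, would require further ideas.
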